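# Product-Form Farkas Lemmas for DC Programs of Finite Rank and the Optimal Bipartite de Finetti Rate for Convex Bodies

Claude

*Autonomous unpublished manuscript*

The known Farkas lemmas for a DC inequality $f-g\ge\alpha$ under cone-convex constraints use one multiplier for each affine minorant of $g$. Suppose that $g$ is the maximum of an $n$-dimensional compact convex family of affine functions and that the usual closedness condition holds. We show that finitely many multipliers, weighted by sums of products of $d$ non-negative affine functions, certify the inequality up to an error of order $\min\{n/\sqrt d,\,n^2/d\}$ times the oscillation of the family. The constant is absolute. For $n\ge2$, no certificate of this form does better in the worst case, up to a constant factor. The same construction improves the finite de Finetti theorem for bipartite marginals over arbitrary convex bodies from the rate $d^{-1/2}$ to the optimal rate $d^{-1}$, with a constant that depends only on the dimension of the replicated body.

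Keywords: Farkas lemmas, DC programs, Toland-Fenchel-Lagrange duality, reformulation-linearization, de Finetti theorems

2020 Mathematics Subject Classification: 90C26, 90C46, 90C23, 52A20

## 1. Introduction

A Farkas-type theorem replaces an implication between inequalities by a certificate made of multipliers. For a difference $f-g$ of convex functions and a cone-convex system $x\in C$, $h(x)\in-S$, such theorems were obtained by Dinh, Vallet and Nghia [10] under the closedness condition (CC) of Burachik and Jeyakumar [5]. They showed that $f-g\ge\alpha$ holds on the solution set exactly when every affine minorant of $g$ has a multiplier of its own, and that this amounts to Toland-Fenchel-Lagrange duality. The certificate is thus an infinite family, and the dual problem is again a non-convex minimization. The sup-inf expression in [10, Proposition 5.3] only bounds the optimal value from above. One would like a dual maximization problem whose feasible points are finite proofs of lower bounds.

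A standard remedy is to let the multiplier depend affinely [18] or polynomially (cf. [3]) on the minorant. Its sign is then evident if it is built from products of linear constraints, as in Handelman's theorem [13] and in the reformulation-linearization technique [20]. With $d$ factors, errors of order $1/d$ are known for polynomial minimization on a simplex or a cube, where all variables enter the products [9, 17]. In a DC program only the minorant enters them, while $x$ ranges over an arbitrary convex set. For two finite-dimensional convex bodies, this one-sided scheme converges by a theorem of Aubrun, Müller-Hermes and Plávala [1]. The best general rate known to us is $d^{-1/2}$, due to Zeiss, Koßmann, Schwonnek and Plávala [21], with a constant that depends on both bodies.

In this paper we determine the worst-case error of the scheme. Assume that $g$ has finite rank, in the sense that it is, on the feasible set, the maximum of a compact convex family $U$ of affine functions with $\dim U=n$. Let $W$ be the largest oscillation of this family at a feasible point. We attach to the DC program (P) dual maximization problems $(\mathrm D_d)$. If (CC) holds and $\inf(\mathrm P)$ and $W$ are finite, then

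$$0\le\inf(\mathrm P)-\sup(\mathrm D_d)\le c\,W\min\Big\{\frac n{\sqrt d},\frac{n^2}d\Big\},$$

where $c$ is an absolute constant (Theorem 5.1). The spaces may be infinite-dimensional, and no Slater point, smoothness or bound on the multipliers is needed. For $n\ge2$ the estimate is sharp in both $n$ and $d$, up to the value of $c$ (Theorem 5.4). It concerns the number of factors; the number of terms in a certificate may be very large.

In the convex setting we obtain the de Finetti theorem of [21] for bipartite marginals, with the optimal rate $d^{-1}$ and the constant $O(n^2)$, where $n$ is the dimension of the replicated body (Theorem 6.2).

Section 2 fixes the notation and quotes three known facts. Section 3 contains the geometric result behind all the others (Theorem 3.6): the identity map of a convex body is a convex combination, with weights in product form, of points lying slightly outside the body. These points can be seen as unbiased estimates obtained from successive random experiments. Independent experiments give the rate $d^{-1/2}$. To reach $d^{-1}$ we choose them adaptively, by a method from the theory of linear bandits, and we avoid a logarithmic loss by comparing two independent runs. Sections 4 and 5 derive the Farkas lemmas and the duality theorems. Section 6 treats the convex setting.

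## 2. Preliminaries

We work in the setting of [10]. The spaces $X,Z$ are real locally convex Hausdorff spaces, and their duals carry the weak\*-topology. The functions $f,g:X\to\mathbb R\cup\{+\infty\}$ are proper, l.s.c. and convex. The set $C\subset X$ is closed and convex, and $S\subset Z$ is a closed convex cone with dual cone $S^+$. The mapping $h:X\to Z$ is $S$-convex, and $\lambda h:=\lambda\circ h$ is l.s.c. for every $\lambda\in S^+$. We put

$$A:=C\cap h^{-1}(-S),\qquad A_0:=A\cap\operatorname{dom}f,\qquad \Gamma:=\operatorname{epi}f^*+\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda h)^*+\operatorname{epi}\delta_C^*,$$

where $\delta_C$ is the indicator function of $C$, and we assume $A_0\neq\emptyset$. The **closedness condition** is

(CC) $\quad\Gamma$ is weak\*-closed.

**Lemma 2.1** (see [10, Section 3]). *The set $\Gamma$ is convex, and its weak\*-closure is $\operatorname{epi}(f+\delta_A)^*$.*

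Let $U$ be a non-empty compact convex set of finite dimension in a real vector space. For $d\ge1$, let $\mathcal H_d$ be the set of finite sums of products $\ell_1\cdots\ell_d$ of affine functions $\ell_j:U\to\mathbb R_+$. It is a convex cone of functions on $U$, and

$$\mathcal H_d\subset\mathcal H_{d+1},\qquad \mathcal H_d\cdot\mathcal H_k\subset\mathcal H_{d+k}.$$

A **barycentric system of order $d$** on $U$ is a finite family $\mathbf z=(P_i,z_i)_i$ of weights $P_i\in\mathcal H_d$ and vectors $z_i$, called **nodes**, such that

$$\sum_iP_i(u)=1,\qquad\sum_iP_i(u)z_i=u,\qquad\forall u\in U.\tag{1}$$

The nodes need not belong to $U$. For $\epsilon\ge0$ we write

$$U_\epsilon:=U+\epsilon(U-U)=(1+\epsilon)U-\epsilon U,\qquad \theta(n,d):=\min\{n/\sqrt d,\ n^2/d\}.$$

The sets $U_\epsilon$ increase with $\epsilon$.

We shall also use John's theorem and Borell's lemma in the following forms.

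**Lemma 2.2** (see [2]). *Let $E$ be an $N$-dimensional space and let $\mathcal L$ be a compact set spanning $E^*$. There are a scalar product on $E$, finitely many $\ell_i\in\mathcal L$, and numbers $w_i>0$ with sum $1$ such that, identifying $E^*$ with $E$,*

$$|\ell|\le1\quad(\ell\in\mathcal L),\qquad N\sum_iw_i\,\ell_i(z)\,\ell_i=z\quad(z\in E).$$

**Lemma 2.3** (see [4, Section 2.4]). *There is an absolute constant $c_0\in(0,1]$ with the following property. If $\eta$ is an affine function of a random vector with a log-concave density, and $\mathbb E\eta=0$, $\mathbb E\eta^2=1$, then $\mathbb E\exp(c_0|\eta|)\le2$.*

Expanding the exponential, one gets for such an $\eta$

$$\mathbb E\eta^4\le48c_0^{-4},\qquad\log\mathbb Ee^{t\eta}\le(t/c_0)^2\quad\text{for }|t|\le c_0.\tag{2}$$

## 3. Barycentric systems in product form

In Subsections 3.1 and 3.2 we assume $n:=\dim U\ge1$ and put $N:=n+1$. After an affine isomorphism, $U\subset\{1\}\times\mathbb R^n\subset E:=\mathbb R^N$. The affine functions on $U$ are then the restrictions of the elements of $E^*$. Set

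$$\mathcal L:=\{\ell\in E^*\mid0\le\ell\le1\text{ on }U\},\qquad\nu(z):=\max_{\ell\in\mathcal L}\,(-\ell(z))\quad(z\in E).$$

The set $\mathcal L$ is compact and convex, contains $0$, and has non-empty interior. The function $\nu$ is non-negative and sublinear.

Given an integer $k\ge1$, we write $P\preceq Q$ when $Q-P\in\mathcal H_{2k}$. All such relations below are sums of relations of two kinds:

- an inequality between numbers, multiplied by an element of $\mathcal H_{2k}$;
- an inequality between affine functions on $U$, multiplied by an element of $\mathcal H_{2k-1}$.

### 3.1. The defect of a barycentric system

The **defect** of a system $\mathbf z=(P_i,z_i)_i$ with nodes in $E$ is the polynomial

$$\operatorname{def}\mathbf z:=\sum_i\nu(z_i)P_i.$$

A bound on it allows us to move all the nodes close to $U$.

**Lemma 3.1.** *Let $\epsilon>0$. If some barycentric system $\mathbf z$ of order $k$ satisfies $\operatorname{def}\mathbf z\preceq\epsilon$, then there is a barycentric system of order $4k$ with nodes in $U_\epsilon$.*

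**Proof.** For $\beta>0$, the closed convex set $\operatorname{cone}U-\beta U$ contains $0$, and its polar is $-\beta^{-1}\mathcal L$. By the bipolar theorem it equals $\{\nu\le\beta\}$. Likewise $\operatorname{cone}U=\{\nu=0\}$. Hence each node can be written as

$$z_i=\rho_ia_i-\nu(z_i)b_i,\qquad\rho_i\ge0,\quad a_i,b_i\in U.$$

Put $p_i:=\rho_iP_i$ and $q_i:=\nu(z_i)P_i$. Add one more index $*$, with $a_*=b_*\in U$ and $p_*=q_*:=\epsilon-\operatorname{def}\mathbf z$. Then all $p_i,q_j$ belong to $\mathcal H_{2k}$, and

$$u=\sum_ip_i(u)a_i-\sum_jq_j(u)b_j,\qquad\sum_jq_j=\epsilon.$$

The first coordinate gives $\sum_ip_i=1+\epsilon$. Therefore the weights $p_iq_j/(\epsilon(1+\epsilon))$ and the nodes $(1+\epsilon)a_i-\epsilon b_j$ satisfy (1). □

Apply Lemma 2.2 to $\mathcal L$. The pairs $(w_i\ell_i,N\ell_i)$, together with the pair $(1-\sum_iw_i\ell_i,\,0)$, form a barycentric system of order one. We call it the **John system**. Its nodes have norm at most $N$.

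**Proposition 3.2.** *For every $k\ge1$ there is a barycentric system $\mathbf z$ of order $k$ with $\operatorname{def}\mathbf z\preceq2N/\sqrt k$.*

**Proof.** Let $(\xi_i,v_i)_i$ be the John system. For $\omega=(i_1,\dots,i_k)$ put

$$P_\omega:=\xi_{i_1}\cdots\xi_{i_k},\qquad z_\omega:=(v_{i_1}+\dots+v_{i_k})/k.$$

This is a barycentric system $\mathbf z$ of order $k$. At each $u\in U$, the formula for the variance of a mean of independent vectors gives the equality in

$$\sum_{\omega,\omega'}P_\omega P_{\omega'}|z_\omega-z_{\omega'}|^2=\frac1k\sum_{i,j}\xi_i\xi_j|v_i-v_j|^2\preceq\delta^2,\qquad\delta:=\frac{2N}{\sqrt k}.$$

Choose $\ell_\omega\in\mathcal L$ with $\nu(z_\omega)=-\ell_\omega(z_\omega)$. Then

$$\nu(z_\omega)+\ell_\omega(z_{\omega'})\le|z_\omega-z_{\omega'}|\le\frac\delta2+\frac{|z_\omega-z_{\omega'}|^2}{2\delta}.$$

Multiply by $P_\omega P_{\omega'}$ and sum. By (1), we get $\operatorname{def}\mathbf z+\sum_\omega P_\omega\ell_\omega\preceq\delta$. The last sum lies in $\mathcal H_{k+1}\subset\mathcal H_{2k}$, so it may be dropped. □

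### 3.2. An adaptive construction

For $s\in E$, let $\pi_s$ be the probability measure on $\mathcal L$ with density proportional to $e^{-\ell(s)}$, and let $m_s\in\mathcal L$ be its mean. The function

$$\Phi(s):=-\log\int_{\mathcal L}e^{-\ell(s)}\,d\ell$$

is concave, with derivative $m_s$ at $s$. Thus

$$\Phi(s')\le\Phi(s)+m_s(s'-s),\qquad\forall s,s'\in E.\tag{3}$$

The first inequality in the next lemma is that of Kalai and Vempala [15]. We include the short proof.

**Lemma 3.3.** *For $s\in E$ and $\tau\ge1$,*

$$m_s(s)\le N-\nu(s),\qquad\Phi(\tau s)\le\Phi(s)+N\log\tau.$$

**Proof.** Take $\ell_0\in\mathcal L$ with $\ell_0(s)=-\nu(s)$. The function

$$t\mapsto t^N\int_{\mathcal L}e^{-t(\ell-\ell_0)(s)}\,d\ell=\int_{t(\mathcal L-\ell_0)}e^{-\ell(s)}\,d\ell$$

is non-decreasing for $t>0$, because the sets $t(\mathcal L-\ell_0)$ increase. Its logarithmic derivative at $t=1$ is $N-m_s(s)-\nu(s)$. This proves the first inequality. The second follows by integrating $\frac d{dt}\Phi(ts)=m_{ts}(ts)/t\le N/t$. □

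**Lemma 3.4.** *There is an absolute constant $c_1\in(0,1/2]$ such that the following holds with $\gamma:=c_1/N$. For every $s\in E$ there is a barycentric system $(\xi_i,v_i)_i$ of order one satisfying*

$$\Phi(s)+\gamma\,m_s(u)\le\sum_i\xi_i(u)\,\Phi(s+3\gamma v_i),\qquad\forall u\in U.\tag{4}$$

**Proof.** Put $R:=28c_0^{-2}$ and $c_1:=c_0^2/(72R^2)$. Let $\ell$ be a random element with law $\pi_s$, and let $Y:=\ell-m_s$. In this proof we equip $E$ with the Euclidean norm $\|v\|^2:=\mathbb E\,Y(v)^2$ and use it to identify $E^*$ with $E$. Then

$$\mathbb E[Y(v)Y]=v\quad(v\in E),\qquad \mathbb E\|Y\|^2=N.$$

The event $\Omega:=\{\|Y\|>R\sqrt N\}$ has probability at most $R^{-2}$. By (2) and the Cauchy-Schwarz inequality, for $\|v\|=1$,

$$\mathbb E[Y(v)^2\mathbf 1_\Omega]\le\sqrt{48}\,c_0^{-2}R^{-1}\le1/4.$$

So the positive semi-definite operator $v\mapsto\mathbb E[Y(v)Y\mathbf 1_\Omega]$ has norm at most $1/4$.

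Choose a Borel function $T$ of $\ell$, with finitely many distinct values $T_1,\dots,T_p\in E$, such that

$$\|T\|\le R\sqrt N,\qquad\|T-Y\mathbf 1_{\Omega^c}\|\le1/4.$$

The operator $Qv:=\mathbb E[Y(v)T]$ then satisfies $\|Q-I\|\le1/2$, and hence $\|Q^{-1}\|\le2$. Define

$$\xi_i:=\mathbb E[\ell\,\mathbf 1_{\{T=T_i\}}],\quad v_i:=Q^{-1}(T_i-\mathbb ET)\quad(1\le i\le p),\qquad\xi_0:=1-m_s,\quad v_0:=0.$$

The $\xi_i$ are affine and non-negative on $U$, and $\sum_{i\ge1}\xi_i=m_s$. Moreover,

$$\sum_i\xi_i(u)v_i=Q^{-1}\mathbb E[\ell(u)(T-\mathbb ET)]=Q^{-1}\mathbb E[Y(u)T]=u.$$

Thus $(\xi_i,v_i)_i$ is a barycentric system of order one.

Since $\|v_i\|\le4R\sqrt N$, we have $(3\gamma\|v_i\|/c_0)^2\le2\gamma\le1$. So (2) gives, for $i\ge1$,

$$\Phi(s+3\gamma v_i)-\Phi(s)=3\gamma m_s(v_i)-\log\mathbb Ee^{-3\gamma Y(v_i)}\ge3\gamma m_s(v_i)-2\gamma.$$

For $i=0$ the left-hand side vanishes. Multiplying by $\xi_i(u)$ and summing yields the lower bound $3\gamma m_s(u)-2\gamma m_s(u)$, which is (4). □

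The ideas in this proof come from online learning. Exponential weights with an inverse-covariance estimator are used for linear bandits in [8]. The truncation of a log-concave sampling law, which makes the second-order loss proportional to the first-order gain, is due to Ito, Hirahara, Soma and Yoshida [14].

A direct summation of (4) involves the growth of $\Phi$, which can be of order $N\log k$. Below we give more weight to the later steps, as in stochastic gradient methods [19], and compare each stage with an independent copy of the last one. All values of $\Phi$ then cancel.

**Proposition 3.5.** *For every $k\ge2$ there is a barycentric system $\mathbf z$ of order $k$ with $\operatorname{def}\mathbf z\preceq8N^2/(c_1k)$.*

**Proof.** We define barycentric systems $\mathbf z_t$ of order $t$ for $1\le t\le k$. Let $\mathbf z_1$ be the John system. Given $\mathbf z_t=(P_\omega,z_\omega)_\omega$, put $s_\omega:=\gamma tz_\omega$. Let $(\xi_{\omega i},v_{\omega i})_i$ be given by Lemma 3.4 at $s_\omega$, and define $\mathbf z_{t+1}$ by

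$$P_{\omega i}:=P_\omega\xi_{\omega i},\qquad z_{\omega i}:=\frac{tz_\omega+3v_{\omega i}}{t+3}.$$

The identities (1) are preserved. To $\mathbf z_t$ we attach the polynomials

$$F_t:=\sum_\omega\Phi(s_\omega)P_\omega,\qquad G_t:=\sum_\omega m_{s_\omega}(s_\omega)P_\omega,\qquad B_t(u):=\sum_\omega P_\omega(u)\,m_{s_\omega}(u).$$

Fix $1\le t<k$. Since $s_{\omega i}=\gamma(t+1)z_{\omega i}$, we have

$$s_\omega+3\gamma v_{\omega i}=s_{\omega i}+\frac2{t+1}s_{\omega i}.$$

Combine (4) at $s_\omega$ with (3) at each $s_{\omega i}$. This gives an inequality between affine functions on $U$:

$$\Phi(s_\omega)+\gamma m_{s_\omega}\le\sum_i\xi_{\omega i}\Big(\Phi(s_{\omega i})+\frac2{t+1}m_{s_{\omega i}}(s_{\omega i})\Big).$$

Multiplying by $P_\omega$ and summing, we obtain

$$F_t+\gamma B_t\preceq F_{t+1}+\frac2{t+1}G_{t+1}.\tag{5}$$

Next, write $\mathbf z_k=(P'_j,z'_j)_j$. By Lemma 3.3 and (3), for every $j$ and every index $\omega$ of $\mathbf z_t$,

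$$\Phi(\gamma kz'_j)-N\log\frac kt\le\Phi(\gamma tz'_j)\le\Phi(s_\omega)+\gamma t\,m_{s_\omega}(z'_j)-m_{s_\omega}(s_\omega).$$

Multiply by $P_\omega P'_j\in\mathcal H_{2k}$ and sum. Since $\sum_jP'_j(u)z'_j=u$, the result is

$$F_k-N\log\frac kt\preceq F_t+\gamma tB_t-G_t.\tag{6}$$

Adding $t$ times (5) to (6) eliminates $B_t$:

$$F_k-\big[tF_{t+1}-(t-1)F_t\big]+G_t-\frac{2t}{t+1}G_{t+1}\preceq N\log\frac kt.$$

Sum over $t=1,\dots,k-1$. The brackets add up to $(k-1)F_k$, so all the $F_t$ disappear. Put

$$b_t:=t-2\quad(2\le t<k),\qquad b_k:=2(k-1).$$

As $\log(k^k/k!)\le k-1$, what remains is

$$G_1-\sum_{t=2}^k\frac{b_t}tG_t\preceq N(k-1).\tag{7}$$

Every node $v$ of the John system satisfies $|\ell(v)|\le N$ for $\ell\in\mathcal L$. Hence $-G_1\preceq\gamma N\preceq N$. By Lemma 3.3, we also have $\gamma t\operatorname{def}\mathbf z_t\preceq N-G_t$. Since $\sum_tb_t/t\le k$, (7) gives

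$$\gamma\sum_{t=2}^kb_t\operatorname{def}\mathbf z_t\preceq2Nk.$$

Finally, $b:=\sum_tb_t=(k^2-k+2)/2\ge k^2/4$. Let $\mathbf z$ be the union of the systems $\mathbf z_2,\dots,\mathbf z_k$, with the weights of $\mathbf z_t$ multiplied by $b_t/b$. It is a barycentric system of order $k$, and $\operatorname{def}\mathbf z\preceq8N/(\gamma k)$. □

### 3.3. The optimal enlargement

**Theorem 3.6.** *There is an absolute constant $c$ such that, for every $d\ge1$, every non-empty compact convex set $U$ of finite dimension $n$ carries a barycentric system of order $d$ with nodes in*

$$U+c\,\theta(n,d)\,(U-U).$$

**Proof.** The case $n=0$ is trivial, so let $n\ge1$. If $d\ge8$, put $k:=\lfloor d/4\rfloor\ge\max\{2,d/8\}$. Apply Lemma 3.1 to the better of the two systems in Propositions 3.2 and 3.5, and use $N\le2n$.

If $d<8$, then $\theta(n,d)\ge n/8$. It suffices to find a system of order one with nodes in $U+n(U-U)$. Let $a_0,\dots,a_n$ be the vertices of a simplex of maximal volume in $U$. By maximality, its barycentric coordinates satisfy $|\beta_i|\le1$ on $U$. Take the weights $(1+\beta_i)/(n+2)$ and the nodes $a_i+\sum_{j\ne i}(a_i-a_j)$. □

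From now on, $c$ denotes this constant. The matching lower bound adapts the information inequality of Gill and Massar [12] to a ball of arbitrary dimension.

**Proposition 3.7.** *Let $U$ be the Euclidean unit ball of $\mathbb R^n$, $n\ge2$. If the nodes of a barycentric system of order $d$ on $U$ lie in $\tau U$, then*

$$\tau^2\ge1+\frac{(n-1)^2}d.$$

**Proof.** After splitting the weights and deleting the zero ones, each $P_i$ is a positive multiple of a product $\prod_{j=1}^d(1+\langle a_j,\cdot\rangle)$ with $|a_j|\le1$. Fix $u$ with $0<|u|<1$, and evaluate everything at $u$. Let $\Pi$ be the orthogonal projection onto $u^\perp$, and let $\Delta'$ be the Laplacian along this subspace.

Differentiating (1) along $u^\perp$ gives $\sum_i\langle\Pi\nabla P_i,\Pi z_i\rangle=n-1$. Therefore

$$(n-1)^2\le\Big(\sum_iP_i|\Pi z_i|^2\Big)\Big(\sum_i\frac{|\Pi\nabla P_i|^2}{P_i}\Big).\tag{8}$$

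By Jensen's inequality for the components of the $z_i$ along $u$, the first factor is at most $\tau^2-|u|^2$.

For one product $P$, put $t_j:=\langle a_j,u\rangle$. Since $|\Pi a_j|^2\le1-t_j^2$,

$$\frac{|\Pi\nabla P|^2}P=\Delta'P+P\sum_{j=1}^d\frac{|\Pi a_j|^2}{(1+t_j)^2}\le\Delta'P+P\sum_{j=1}^d\frac{1-t_j}{1+t_j}=\Delta'P+d\,P-2\langle u,\nabla P\rangle.$$

As $\sum_iP_i$ is the constant $1$, the second factor in (8) is at most $d$. It remains to let $|u|\to1$. □

This bound is specific to weights in product form. With sums of squares one has the faster rate $d^{-2}$ on the sphere [11].

## 4. Farkas lemmas in product form for systems with convex and DC functions

For $u=(x^*,r)\in X^*\times\mathbb R$ and $x\in X$, write $[u,x]:=x^*(x)-r$. We shall use the following **finite rank condition**.

(R) $\quad U\subset X^*\times\mathbb R$ is a non-empty compact convex set of finite dimension $n$, and $g(x)=\max_{u\in U}[u,x]$ for all $x\in A_0$.

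The oscillation of $U$ at $x$ is

$$w(x):=\max_{u\in U}[u,x]-\min_{u\in U}[u,x].$$

**Theorem 4.1 (Farkas lemma in product form).** *Assume* (R). *Let $\alpha\in\mathbb R$, $d\ge1$ and $\epsilon:=c\,\theta(n,d)$. Consider the statements:*

(PF1) $x\in A_0\implies f(x)-g(x)\ge\alpha+\epsilon\,w(x)$,

(PF2) *there is a barycentric system $(P_i,z_i)_i$ of order $d$ on $U$ with $z_i-(0,\alpha)\in\Gamma$ for all $i$,*

(PF3) *there are a barycentric system $(P_i,z_i)_i$ of order $d$ on $U$ and multipliers $\lambda_i\in S^+$ with*
$$f(x)+\lambda_ih(x)\ge[z_i,x]+\alpha,\qquad\forall x\in C,\ \forall i,$$

(PF4) $x\in A_0\implies f(x)-g(x)\ge\alpha$.

*Then* (PF2) $\Rightarrow$ (PF3) $\Rightarrow$ (PF4). *If* (CC) *holds, then also* (PF1) $\Rightarrow$ (PF2).

**Proof.** (PF1) $\Rightarrow$ (PF2). Take the system of Theorem 3.6. Since $z_i\in U+\epsilon(U-U)$, we have

$$[z_i,x]+\alpha\le g(x)+\epsilon w(x)+\alpha\le f(x),\qquad\forall x\in A_0.$$

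So $z_i-(0,\alpha)\in\operatorname{epi}(f+\delta_A)^*$. This set equals $\Gamma$, by (CC) and Lemma 2.1.

(PF2) $\Rightarrow$ (PF3). Write $z_i=(x_i^*,r_i)$. The inclusion in (PF2) says that, for some $\lambda_i\in S^+$ and $p_i,q_i\in X^*$,

$$r_i-f^*(p_i)-(\lambda_ih)^*(q_i)-\delta_C^*(x_i^*-p_i-q_i)\ge\alpha.\tag{9}$$

Apply the Fenchel-Young inequality to each of the three conjugates.

(PF3) $\Rightarrow$ (PF4). Put $\lambda(u):=\sum_iP_i(u)\lambda_i\in S^+$. By (1),

$$f(x)+\lambda(u)h(x)\ge[u,x]+\alpha,\qquad\forall x\in C,\ \forall u\in U.\tag{10}$$

For $x\in A_0$ we have $\lambda(u)h(x)\le0$. Take the maximum over $u$. □

Formula (10) is statement (F3) of [10, Theorem 4.2] for the affine functions in $U$, with a multiplier that is now a polynomial in product form. Under (CC) and (R), if $f-g\ge\alpha+\delta$ and $w\le W$ on $A_0$, with $\delta>0$, then such a multiplier exists for every order $d\ge cn^2W/\delta$.

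The closedness condition cannot be weakened.

**Corollary 4.2.** *For given $f,h,C,S$, condition* (CC) *holds if and only if* (PF1) *implies* (PF2) *for all $\alpha$, all $d$, and all $g,U$ satisfying* (R).

**Proof.** One direction is Theorem 4.1. Conversely, let $z\in\operatorname{epi}(f+\delta_A)^*$. Take $U=\{z\}$, $g=[z,\cdot]$ and $\alpha=0$. Then (PF1) holds, and (PF2) expresses $z$ as a convex combination of points of $\Gamma$. By Lemma 2.1, $z\in\Gamma$, and $\Gamma$ is therefore weak\*-closed. □

## 5. Duality for DC programs of finite rank

We consider the problem

$$(\mathrm P)\qquad\inf\ [f(x)-g(x)]\quad\text{subject to}\quad x\in C,\ h(x)\in-S.$$

As in [10], we let $+\infty-(+\infty)=+\infty$, so that only the points of $A_0$ matter. Under (R), the **dual problem of order $d$** is

$$(\mathrm D_d)\qquad\sup\ \min_i\big\{r_i-f^*(p_i)-(\lambda_ih)^*(q_i)-\delta_C^*(x_i^*-p_i-q_i)\big\}.$$

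The supremum is taken over the barycentric systems $(P_i,(x_i^*,r_i))_i$ of order $d$ on $U$, and over $\lambda_i\in S^+$ and $p_i,q_i\in X^*$. By (9), $\sup(\mathrm D_d)$ is the supremum of the $\alpha$ for which (PF2) holds. The expression in braces is that of the Toland-Fenchel-Lagrange dual [10, Corollary 5.6], with $r_i$ in place of $g^*(x^*)$, but the maximization now comes first.

Suppose that $U$ is a polytope of positive dimension, given in its affine hull by $\ell_1,\dots,\ell_m\ge0$. Every non-negative affine function on $U$ is then a non-negative combination of the $\ell_j$. Hence $(\mathrm D_d)$ amounts to maximizing $\alpha$ subject to

$$\sum_{|\beta|=d}\ell_1(u)^{\beta_1}\cdots\ell_m(u)^{\beta_m}\,y_\beta=\big(1,\,u-(0,\alpha)\big)\quad(u\in U),\qquad y_\beta\in\operatorname{cone}(\{1\}\times\Gamma).$$

On comparing coefficients, this is a convex program. It is the multiplier form of the reformulation-linearization scheme in which $d$ constraints of $U$ are multiplied by one valid inequality for the convex part.

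### 5.1. On the duality gap

**Theorem 5.1.** *Assume* (R). *Then $\sup(\mathrm D_d)\le\sup(\mathrm D_{d+1})\le\inf(\mathrm P)$ for all $d\ge1$. If moreover* (CC) *holds and both $\inf(\mathrm P)$ and $W:=\sup_{A_0}w$ are finite, then*

$$0\le\inf(\mathrm P)-\sup(\mathrm D_d)\le c\,W\min\Big\{\frac n{\sqrt d},\frac{n^2}d\Big\}.$$

**Proof.** The first assertion follows from $\mathcal H_d\subset\mathcal H_{d+1}$ and from (PF2) $\Rightarrow$ (PF4). For the second, (PF1) holds with $\alpha=\inf(\mathrm P)-c\,\theta(n,d)W$. By Theorem 4.1, so does (PF2). □

**Corollary 5.2.** *Let $g=\psi\circ B$, where $B:X\to\mathbb R^m$ is linear and continuous, and $\psi:\mathbb R^m\to\mathbb R$ is convex and $L$-Lipschitz for some norm. Suppose that $B(A_0)$ lies in a ball of radius $\rho$, that* (CC) *holds, and that $\inf(\mathrm P)\in\mathbb R$. Then* (R) *holds with a set $U$ for which*

$$\inf(\mathrm P)-\sup(\mathrm D_d)\le\frac{4cL\rho\,(m+1)^2}d,\qquad\forall d\ge1.$$

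**Proof.** Let $y_0$ be the centre of the ball. Let $U$ consist of the functions $\varphi\circ B$, where $\varphi\le\psi$ is affine and $\varphi(y_0)\ge\psi(y_0)-2L\rho$. All these $\varphi$ are $L$-Lipschitz, so $U$ is compact and convex, of dimension at most $m+1$. They include the supporting affine functions of $\psi$ at the points of the ball, which gives (R). On the ball they take values in $[\psi(y_0)-3L\rho,\ \psi(y_0)+L\rho]$. Hence $W\le4L\rho$, and Theorem 5.1 applies. □

### 5.2. Sharpness of the estimate

**Example 5.3.** Let $X=C=\mathbb R^n$ with $n\ge2$, let $Z=\mathbb R$ and $S=\mathbb R_+$, and take

$$f=0,\qquad g(x)=|x|,\qquad h(x)=|x|^2-1.$$

For $\lambda>0$ one has $(\lambda h)^*(x^*)=\lambda+|x^*|^2/(4\lambda)$. So $\Gamma=\{(x^*,r)\mid r\ge|x^*|\}$, and (CC) holds. Condition (R) holds with $U=\{(x^*,0)\mid|x^*|\le1\}$. Moreover $W=2$ and $\inf(\mathrm P)=-1$.

Suppose that (PF2) holds with $\alpha=-\tau$, where necessarily $\tau\ge1$. Put $\rho_i:=r_i+\tau\ge|x_i^*|$. By (1), $\sum_i\rho_iP_i=\tau$. Omit the indices with $\rho_i=0$, for which $x_i^*=0$. The weights $\rho_iP_i/\tau$ and the nodes $\tau x_i^*/\rho_i$ then form a barycentric system of order $d$ on the unit ball, and these nodes have norm at most $\tau$. Proposition 3.7 gives

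$$\inf(\mathrm P)-\sup(\mathrm D_d)\ge\sqrt{1+(n-1)^2/d}-1\ge\theta(n,d)/10.\tag{11}$$

The last step uses $\sqrt{1+t^2}-1\ge(\sqrt2-1)\min\{t,t^2\}$ and $n-1\ge n/2$.

**Theorem 5.4.** *Let $n\ge2$ and $d\ge1$. Consider all problems satisfying* (CC) *and* (R) *with $\dim U=n$, $\inf(\mathrm P)\in\mathbb R$ and $0<W<\infty$. The supremum of $(\inf(\mathrm P)-\sup(\mathrm D_d))/W$ over these problems lies between $\theta(n,d)/20$ and $c\,\theta(n,d)$.*

**Proof.** Combine Theorem 5.1 and Example 5.3. □

## 6. Certificates and a de Finetti theorem in convex setting

### 6.1. Affine inequalities with values in a cone

Theorem 3.6 gives a representation of Handelman type for cone-valued affine maps, with a degree that does not depend on the cone.

**Corollary 6.1.** *Let $U$ be a non-empty compact convex set of dimension $n$. Let $Y_+$ be a convex cone in a real vector space $Y$, and let $M:U\to Y$ be affine. Suppose that $\kappa>1$ and $\kappa M(a)-M(b)\in Y_+$ for all $a,b\in U$. Then, for every positive integer $d\ge cn^2(\kappa-1)$, there are finitely many $P_i\in\mathcal H_d$ and $y_i\in Y_+$ with*

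$$M(u)=\sum_iP_i(u)\,y_i,\qquad\forall u\in U.$$

**Proof.** Put $\epsilon:=1/(\kappa-1)\ge c\,\theta(n,d)$. Theorem 3.6 gives a system of order $d$ with nodes $z_i=(1+\epsilon)a_i-\epsilon b_i$, where $a_i,b_i\in U$. Extend $M$ to the affine hull of $U$ and apply it to (1). The coefficients are $M(z_i)=\epsilon(\kappa M(a_i)-M(b_i))\in Y_+$. □

For instance, this applies to affine families of symmetric matrices of any size with spectra in $[1,\kappa]$.

### 6.2. A finite de Finetti theorem for convex bodies

Let $U\subset\{1\}\times\mathbb R^n$ and $V\subset\{1\}\times\mathbb R^m$ be compact convex sets spanning $E=\mathbb R^{n+1}$ and $E'=\mathbb R^{m+1}$. We denote the first coordinate functional of either space by $1$.

Following the setting of [1, 21], we call $\zeta\in E'\otimes E^{\otimes d}$ a **symmetric state** if:

- it is invariant under permutations of the last $d$ factors;
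- $(1\otimes\dots\otimes1)(\zeta)=1$;
- $(\varphi\otimes\ell_1\otimes\dots\otimes\ell_d)(\zeta)\ge0$ for all linear functionals with $\varphi\ge0$ on $V$ and $\ell_j\ge0$ on $U$.

Its **bipartite marginal** $\zeta_1\in E'\otimes E$ is obtained by applying $1$ to the last $d-1$ factors. The elements of $\operatorname{conv}\{v\otimes u\mid v\in V,\ u\in U\}$ are called **separable**.

Polynomials of degree at most $d$ on $U$ correspond bijectively to forms of degree $d$ on $E$. A symmetric state is therefore the same thing as a linear map $\Lambda$ from these polynomials to $E'$ such that $\Lambda(\mathcal H_d)\subset\operatorname{cone}V$ and $\Lambda(1)\in V$. The correspondence is

$$\Lambda(\ell_1\cdots\ell_d)=(\mathrm{id}\otimes\ell_1\otimes\dots\otimes\ell_d)(\zeta).$$

**Theorem 6.2 (Finite de Finetti theorem).** *Let $d\ge1$ and $\epsilon:=c\min\{n/\sqrt d,\,n^2/d\}$. The bipartite marginal of every symmetric state can be written as*

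$$\zeta_1=(1+\epsilon)\sigma-\epsilon\sigma',\tag{12}$$

*with $\sigma,\sigma'$ separable. In particular, $\|\zeta_1-\sigma\|\le2cn^2/d$ in every norm for which $\|v\otimes u\|\le1$ whenever $v\in V$ and $u\in U$.*

**Proof.** Take the system of Theorem 3.6, with nodes $z_i=(1+\epsilon)a_i-\epsilon b_i$, where $a_i,b_i\in U$. For every $\ell\in E^*$ we have $\ell=\sum_i\ell(z_i)P_i$ on $U$. Applying $\Lambda$ gives

$$\zeta_1=\sum_i\Lambda(P_i)\otimes z_i.$$

Write $\Lambda(P_i)=t_iv_i$ with $t_i\ge0$ and $v_i\in V$. Since $\sum_iP_i=1$, we have $\sum_it_i=1$. Take $\sigma:=\sum_it_i\,v_i\otimes a_i$ and $\sigma':=\sum_it_i\,v_i\otimes b_i$. □

**Proposition 6.3.** *Let $U$ and $V$ be Euclidean unit balls of dimension $n\ge2$, and let $d\ge1$. If* (12) *holds with some $\epsilon\ge0$ for all symmetric states, then $\epsilon\ge\theta(n,d)/20$. Moreover, in any fixed norm on $E'\otimes E$, the largest distance from a bipartite marginal to the separable set is of exact order $1/d$ as $d\to\infty$.*

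**Proof.** Identify $U$ and $V$ with the unit ball of $\mathbb R^n$. Let $\mathcal M$ be the convex cone generated by the functions

$$(v,u)\mapsto(1-\langle z,v\rangle)\prod_{j=1}^d(1+\langle a_j,u\rangle),\qquad|z|,|a_j|\le1.$$

These generators span the polynomials that are affine in $v$ and of degree at most $d$ in $u$. They form a compact set and equal $1$ at the origin, so $\mathcal M$ is closed.

Let $1\le\tau<\sqrt{1+(n-1)^2/d}$. If $\tau-\langle v,u\rangle$ belonged to $\mathcal M$, it would equal $\tau\sum_iP_i(u)(1-\langle z_i,v\rangle)$, with $P_i\in\mathcal H_d$ and $|z_i|\le1$. Then $(P_i,\tau z_i)_i$ would contradict Proposition 3.7. Hence some linear functional $\zeta$ is non-negative on $\mathcal M$ and negative at $\tau-\langle v,u\rangle$.

The generators obtained from a given one by all sign changes of $z,a_1,\dots,a_d$ add up to the constant $2^{d+1}$. So $\zeta(1)=0$ would force $\zeta=0$, and we may normalize $\zeta(1)=1$. Then $\zeta$ is a symmetric state, and the form $\langle v,u\rangle$ takes a value greater than $\tau$ at $\zeta_1$.

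On separable tensors this form takes values in $[-1,1]$. Thus (12) requires $1+2\epsilon>\tau$. Also, the distance from $\zeta_1$ to the separable set is at least $\tau-1$ divided by the dual norm of the form. Let $\tau$ increase to its bound, and use the second inequality in (11) together with Theorem 6.2. □

Theorem 3.7 of [21] bounds the distance from $\zeta_1$ to the separable set by $2c(V,U)/\sqrt d$ in a base norm, which is one of the norms allowed in Theorem 6.2. Our result improves the exponent to the optimal one and removes the dependence on $V$. It does not address the additional lifted constraints considered in [21].

The rate $1/d$ was known in special settings, notably for quantum states [6, 16] and for conditional probability distributions [7]. For quantum states, it is shown in [16] that a small amount of local noise makes the marginal separable; (12) is a statement of this kind for every convex body. Exactness at a finite level for all $V$ occurs only when $U$ is a product of simplices [1].
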